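# On the Convergence Rates of Importance Resampling MCMC and Interacting Tempering with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bounded importance weight $w$, Atchadé and Wang obtained the rate $O(n^{-1})$ for importance resampling MCMC and $O(n^{-1/2})$ for interacting tempering. We remove the bound on $w$. For auxiliary chains that are uniformly ergodic, or reversible and geometrically ergodic, importance resampling MCMC has total variation error $O(\Psi(n))$, where $\Psi(n)=\int w/(n+w)\,d\pi$. The error is $O(n^{-1})$ if and only if $w$ has finite variance. Otherwise $\Psi(n)$ is its exact order, for every local kernel. Interacting tempering satisfies the same upper bound for every local kernel if $w$ is bounded either above or away from zero. Under a geometric drift condition, its rate is $O(n^{-1})$ however heavy the tail of $w$.

*MSC2020 subject classifications:* Primary 65C05, 65C40; Secondary 60J05.

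## 1 Introduction

Some adaptive Markov chain Monte Carlo algorithms sample a target $\pi$ by mixing a local kernel $P$ with jumps into the past of an auxiliary chain that targets another distribution $\nu$. The weight $w=d\pi/d\nu$ corrects these jumps. Two examples are the *importance resampling MCMC* (IRMCMC) algorithm of Atchadé [3] and *interacting tempering* (IT), which is the equi-energy sampler of Kou, Zhou and Wong [15] with one energy ring.

Ergodic and central limit theorems for such algorithms are proved in [2, 10, 11]. Finite-sample bounds for averages are given in [8, 18] under uniform mixing or curvature conditions. The rate at which the law of the $n$th draw approaches $\pi$ was studied by Atchadé and Wang [4]. They proved the rate $O(n^{-1})$ in total variation for IRMCMC, with a matching two-state example, and the rate $O(n^{-1/2})$ against continuous test functions for IT.

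Both results require $w$ to be bounded. This is natural when $\nu$ is a heated version of $\pi$, but it often fails when $\nu$ is a surrogate, such as a Gaussian approximation. The perturbation argument of [4] for IT then breaks down, because the limiting kernel need not even be geometrically ergodic [16].

Unbounded weights are better understood for independent draws from $\nu$. Agapiou et al. [1] bound the bias of self-normalized importance sampling by $12\nu(w^2)/n$. Deligiannidis et al. [7] identify the leading term under further moment conditions and give polynomial rates for the independence sampler. Block and Shetty [6] express sample complexity through the integrated tail of $w$. These results do not cover a dependent pool of samples that the main chain visits repeatedly.

We show that both algorithms are governed by
$$\Psi(n)=\int\frac{w}{n+w}\,d\pi\asymp\frac1n\int_0^n\pi(w>t)\,dt .$$
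Theorem 1 extends the IRMCMC bound of [4] to all weights, for an arbitrary auxiliary process. For a Markov auxiliary chain, Theorem 2 gives the rate $\Psi(n)$. When $\nu(w^2)=\infty$, it also gives a matching lower bound for every $P$, with the best possible constant. Theorem 3 gives IT the total variation rate $\Psi(n)$ when $\inf w>0$, and the rate $n^{-1}$ under a drift condition that is automatic for bounded $w$. Thus a good local kernel protects IT from heavy-tailed weights, whereas no local kernel protects IRMCMC. We consider one auxiliary chain only, and the constants for IT are not explicit.

Section 2 treats IRMCMC and Section 3 treats IT. Each ends with examples on sharpness.

### 1.1 Notation

The state space $\mathcal X$ is Polish, $w$ takes values in $(0,\infty)$, $\pi P=\pi$, and $\epsilon\in(0,1)$. The auxiliary process $Y$ evolves autonomously from $Y_0=y_0$. Given its path, the main chain $X$ is an inhomogeneous Markov chain started at $x_0$. We write
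$$\theta_n=\frac1n\sum_{i=1}^n\delta_{Y_i},\qquad \theta_0=\delta_{y_0},\qquad\Delta_n=\theta_n-\nu,\qquad w_n=w\wedge n .$$
For a signed measure $\xi$, its variation measure is $|\xi|$, and $\|\xi\|_{\rm TV}=|\xi|(1)/2$. The kernel $g(x)\xi(dy)$ is denoted by $g\otimes\xi$, and $gI$ is multiplication by $g$. Constants $C$ may change between occurrences and depend neither on $n$ nor on the test function.

Since $w_n/2\le nw/(n+w)\le w_n$, we have
$$\nu(w_n^2)\le\pi(w_n)\le2n\Psi(n),\qquad\pi(w>n)\le2\Psi(n).\tag1$$
Moreover $\Psi(n)\downarrow0$ and $n\Psi(n)\uparrow\nu(w^2)$. In particular $1/n\le C\Psi(n)$, and $\Psi(k)\le n\Psi(n)/k$ for $1\le k\le n$.

## 2 Importance resampling MCMC

**Algorithm 1 (IRMCMC).** Draw $X_{n+1}$ from $(1-\epsilon)P(X_n,\cdot)+\epsilon\widehat\theta_n$, where $\widehat\theta_n(f)=\theta_n(wf)/\theta_n(w)$.

### 2.1 Convergence rate of IRMCMC

Let $\eta_n=\mathbb E\widehat\theta_n$. Set $B_0=1$ and $B_n=\pi(w>n)+\beta_n+v_n$, where
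$$\beta_n=\sup_{|f|\le1}|\mathbb E\Delta_n(w_nf)|,\qquad v_n=\sup_{|f|\le1}\mathbb E\big[\Delta_n(w_nf)^2\wedge|\Delta_n(w_nf)|\big].$$

**Lemma 1.** *For $0\le f\le1$, we have $|\eta_n(f)-\pi(f)|\le16B_n$ and $\mathbb E(\widehat\theta_n(f)-\pi(f))^2\le96B_n$.*

**Theorem 1.** *For any auxiliary process, Algorithm 1 satisfies*
$$\|\mathcal L_{X_n}-\pi\|_{\rm TV}\le(1-\epsilon)^n+16\epsilon\sum_{k=0}^{n-1}(1-\epsilon)^kB_{n-1-k},$$
*and, for $0\le f\le1$,*
$$\mathbb E\Big[\frac1n\sum_{i=1}^nf(X_i)-\pi(f)\Big]^2\le\frac2{\epsilon n}+\frac1{n^2}\Big(\frac1\epsilon+10\sum_{k=0}^{n-1}\sqrt{B_k}\Big)^2 .$$

For bounded $w$, this recovers Theorem 1 and Corollary 1 of [4] up to constants. To find the rate for general $w$, we use the following condition.

**A1.** $Y$ is a Markov chain with kernel $T$ and invariant law $\nu$. For some $l\ge1$, the positive kernel $\Gamma_l(y,\cdot)=|T^l(y,\cdot)-\nu|$ has operator norm less than one on $L^2(\nu)$.

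**Remark 1.** Uniformly ergodic chains satisfy A1, because $(\Gamma_lg)^2\le\Gamma_l1\cdot\Gamma_l(g^2)$ and $\nu\Gamma_l\le2\nu$. So do reversible geometrically ergodic chains. Indeed, geometric ergodicity provides $\rho<1$ and an a.e. finite $V_Y\ge1$ with $\Gamma_lV_Y\le C\rho^lV_Y$ [19, Proposition 2.1]. Integrating $(\Gamma_lg)^2\le\Gamma_lV_Y\cdot\Gamma_l(g^2/V_Y)$ and using the symmetry of $\Gamma_l$ gives $\|\Gamma_l\|\le C\rho^l$.

**Theorem 2.** *Assume A1. For $\nu$-almost every $y_0$, and for all $x_0$, $P$ and $\epsilon$, Algorithm 1 satisfies*
$$\|\mathcal L_{X_n}-\pi\|_{\rm TV}\le C\Psi(n),\qquad\sup_{0\le f\le1}\mathbb E\Big[\frac1n\sum_{i=1}^nf(X_i)-\pi(f)\Big]^2\le C\Psi(n).$$
*If $\nu(w^2)=\infty$, then also*
$$\liminf_{n\to\infty}\frac{\|\mathcal L_{X_n}-\pi\|_{\rm TV}}{\Psi(n)}\ge\epsilon .$$

Since $n\Psi(n)\uparrow\nu(w^2)$, the next statement is immediate.

**Corollary 1.** *In the setting of Theorem 2, $\|\mathcal L_{X_n}-\pi\|_{\rm TV}=O(n^{-1})$ if and only if $\nu(w^2)<\infty$.*

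### 2.2 Proofs of Lemma 1 and Theorem 1

These two proofs add a truncation to the approach of [4].

*Proof of Lemma 1.* We may assume $B_n\le1/2$, so that $z=\nu(w_n)\ge1-\pi(w>n)\ge1/2$. The probability measure $\tilde\pi=w_n\nu/z$ satisfies $z\tilde\pi\le\pi$. Hence $|\tilde\pi(f)-\pi(f)|\le\pi(w>n)$.

Put $f_0=f-\tilde\pi(f)$ and $U=\theta_n(w_nf_0)/\theta_n(w_n)$. Then $|U|\le1$ and
$$zU=\Delta_n(w_nf_0)-\Delta_n(w_n)U .$$
With $D=|\Delta_n(w_nf_0)|\vee|\Delta_n(w_n)|$, this gives $|U|\le1\wedge4D$. Since $\mathbb E(D^2\wedge D)\le2v_n$, we obtain $\mathbb EU^2\le32v_n$ and $|\mathbb EU|\le2\beta_n+16v_n$.

Finally, $\widehat\theta_n(f)$ and $\tilde\pi(f)+U$ lie in $[0,1]$ and coincide unless $\max_{1\le i\le n}w(Y_i)>n$. That event has probability at most $\mathbb E\theta_n(w_n1_{\{w>n\}})\le\pi(w>n)+\beta_n$. Both bounds follow. ∎

*Proof of Theorem 1.* Induction on $n$ gives
$$\mathbb E[f(X_n)\mid Y]=(1-\epsilon)^nP^nf(x_0)+\epsilon\sum_{k=0}^{n-1}(1-\epsilon)^k\widehat\theta_{n-1-k}(P^kf).\tag2$$
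Lemma 1 and $\pi P^k=\pi$ yield the first bound.

Given $Y$, each transition of $X$ contracts total variation by the factor $1-\epsilon$. The conditional variance of $\sum_{i\le n}f(X_i)$ is therefore at most $\sum_{i,j\le n}(1-\epsilon)^{|i-j|}\le2n/\epsilon$. By (2), Lemma 1 and Minkowski's inequality, its conditional mean is within $\epsilon^{-1}+10\sum_{k<n}\sqrt{B_k}$ of $n\pi(f)$ in $L^2$. ∎

### 2.3 Proof of Theorem 2

Write $\mathbb E_\nu$ for expectation when $Y$ is stationary. For $l\in\mathbb Z$, let $T_l$ be the $|l|$-step kernel of the chain if $l\ge0$, and of its time reversal if $l<0$. For $g\ge0$ put
$$\Gamma_l(y,\cdot)=|T_l(y,\cdot)-\nu|,\qquad\Lambda_lg=\Gamma_lg+\nu(\Gamma_lg),\qquad\Lambda=\sum_{l\in\mathbb Z}\Lambda_l .$$
We have $\Gamma_{k+l}\le\Gamma_k\Gamma_l$ for $k,l\ge1$, and $\Gamma_{-l}$ is the adjoint of $\Gamma_l$. Thus A1 gives $\rho<1$ with
$$\|\Lambda_l\|_{L^2(\nu)\to L^2(\nu)}\le C\rho^{|l|},\qquad\nu(\Lambda_lg)\le4\nu(g).\tag3$$
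Summing covariances, and using $T_l(y,\cdot)\le\nu+\Gamma_l(y,\cdot)$, we also get
$$\mathbb E_\nu\Delta_n(g)^2\le\frac{C\nu(g^2)}n,\qquad\mathbb E\theta_n(|g|)\le\nu(|g|)+\frac{\Lambda|g|(y_0)}n .\tag4$$

The next lemma couples the process to a copy conditioned on one coordinate, as in the coupling form of Stein's method [5].

**Lemma 2.** *Assume A1.*

*(a) Let $F:\mathcal X^n\to\mathbb R$ be bounded, and suppose that $g,g'\ge0$ satisfy*
$$F(\mathbf y)-F(\mathbf y')\le\sum_{l:\,y_l\ne y_l'}\big(g(y_l)+g'(y_l')\big)\quad\text{for all }\mathbf y,\mathbf y'.$$
*Then, with $F=F(Y_1,\dots,Y_n)$ and $0\le i\le n$,*
$$\mathbb E_\nu[F\mid Y_i=y]-\mathbb E_\nu F\le\Lambda g(y)+\sum_{l\in\mathbb Z}\min\{\nu(g'),\Lambda_lg'(y)\}.$$

*(b) If $g_n\ge0$ is nondecreasing in $n$ and $\nu(g_n^2)\le Cn\Psi(n)$, then $\Lambda g_n(y)=O((n\Psi(n))^{3/4})$ for $\nu$-almost every $y$.*

*Proof.* (a) By the maximal coupling theorem [12, 13], two copies of a Markov chain on a Polish space can be coupled so that $\mathbb P(Y_l\ne Y_l')=\|\mathcal L_{Y_l}-\mathcal L_{Y_l'}\|_{\rm TV}$ for all $l$ simultaneously. This equality forces $\mathbb P(Y_l\in\cdot,\,Y_l\ne Y_l')=(\mathcal L_{Y_l}-\mathcal L_{Y_l'})^+$.

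Start from $y$ and $y'$ at time $i$, and use independent maximal couplings forward and backward. Then $\mathbb E_\nu[F\mid Y_i=y]-\mathbb E_\nu[F\mid Y_i=y']$ is at most
$$\sum_l\Big\{\big(T_l(y,\cdot)-T_l(y',\cdot)\big)^+(g)+\big(T_l(y',\cdot)-T_l(y,\cdot)\big)^+(g')\Big\}.$$
Both positive parts are dominated by $\Gamma_l(y,\cdot)+\Gamma_l(y',\cdot)$, and the second is also dominated by $T_l(y',\cdot)$. Integrate against $\nu(dy')$.

(b) Let $g^{(k)}=\sup\{g_n:n\Psi(n)\le2^k\}$. Monotone convergence gives $\nu((g^{(k)})^2)\le C2^k$. By (3), $\sum_{k\ge0}2^{-3k/2}(\Lambda g^{(k)})^2$ is integrable, hence finite almost everywhere. ∎

We call $F$ *$g$-Lipschitz with constant $A$* if $|F(\mathbf y)-F(\mathbf y')|\le A\,d_g(\mathbf y,\mathbf y')$, where
$$d_g(\mathbf y,\mathbf y')=\frac1n\sum_{l:\,y_l\ne y_l'}\big(g(y_l)+g(y_l')\big).$$
For such $F$, Lemma 2(a) gives
$$\big|\mathbb E_\nu[F\mid Y_i=y]-\mathbb E_\nu F\big|\le2A\,\Lambda g(y)/n.\tag5$$
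The case $i=0$ compares $\mathbb E$ with $\mathbb E_\nu$.

*Proof of Theorem 2.* Fix $y_0$ for which Lemma 2(b) holds with $g_n=w_n$. The variables in the definitions of $\beta_n$ and $v_n$ are $w_n$-Lipschitz with constant 2. Hence (1), (4) and (5) give $B_n\le C\Psi(n)$. Both upper bounds follow from Theorem 1 and $\Psi(k)\le n\Psi(n)/k$.

Now let $\nu(w^2)=\infty$. Then $1/n$ and $\Lambda w_n(y_0)/n$ are $o(\Psi(n))$. Put $\phi(u)=1/(u\vee\frac12)$ and, for $0\le f\le1$,
$$F_f=\theta_n(wf)\,\phi(\theta_n(w)).$$
Between two paths, $F_f$ changes by at most $1\wedge4d_w\le4d_{w_n}$. Also $0\le\widehat\theta_n(f)-F_f\le1-F_1$. Chebyshev's inequality for a fixed truncation of $w$ gives $\mathbb E_\nu(1-F_1)\le\mathbb P_\nu(\theta_n(w)<\frac12)\le C/n$. So (5) shows that, uniformly in $f$,
$$\eta_n(f)=\mathbb E_\nu F_f+o(\Psi(n))=\pi(r_nf)+o(\Psi(n)),$$
where $r_n(y)=n^{-1}\sum_{i=1}^n\mathbb E_\nu[\phi(\theta_n(w))\mid Y_i=y]$.

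We bound $r_n$ from above. For $x,u,u'\ge0$,
$$\phi(x+u)-\phi(x+u')\le4\,\frac{1\wedge(u'-u)^+}{1\vee x}.$$
Fix $y$ and take $x=w(y)/n$. Apply Lemma 2(a) to $\phi(x+n^{-1}\sum_{l\ne i}w(y_l))$, with $g=0$ and $g'=4w_n/(n(1\vee x))$. Then use the last inequality again to restore the $i$th summand. This gives
$$r_n(y)\le\mathbb E_\nu\phi\big(x+\theta_n(w)\big)+e_n(y),\qquad e_n=\frac{4w_n}{nw}\Big(1+\sum_l\min\{1,\Lambda_lw_n\}\Big).$$
For every $K$, (3) yields $\pi(e_n)\le\frac4n\big(2K+2+C\rho^K\nu(w_n^2)\big)$. Therefore $\pi(e_n)=o(\Psi(n))$.

For $u\ge\frac12$ we have $\phi(u)-\phi(x+u)\ge(1\vee u)^{-2}x/(1+x)$, and the left side is nonnegative for all $u\ge0$. By (4) and truncation, $\theta_n(w)\to1$ in $\mathbb P_\nu$-probability. In addition, $\phi(u)\le2-u+2(u-1)^2$, so (1) and (4) give
$$\mathbb E_\nu\phi(\theta_n(w))\le\mathbb E_\nu\phi(\theta_n(w_n))\le1+C_1\Psi(n).$$
Altogether, uniformly in $0\le f\le1$,
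$$\eta_n(f)-\pi(f)\le C_1\pi(f)\Psi(n)-\pi\Big(\frac{wf}{n+w}\Big)+o(\Psi(n)).\tag6$$

Take $f=1_{\{w>t\}}$, for which $\pi(wf/(n+w))\ge\Psi(n)-t/n$. Take expectations in (2) and apply (6) to each $P^kf$, keeping the negative term only for $k=0$. The ratio $\Psi(n-1-k)/\Psi(n)$ tends to 1 and is at most $k+2$ for $k\le n-2$, and the remaining terms are exponentially small. By dominated convergence,
$$\limsup_{n\to\infty}\frac{\mathbb P(w(X_n)>t)-\pi(w>t)}{\Psi(n)}\le C_1\pi(w>t)-\epsilon .$$
Let $t\to\infty$. ∎

### 2.4 Two examples

**Example 1.** The constant $\epsilon$ in Theorem 2 cannot be increased. Let the $Y_i$ be independent with law $\nu$, and let $P(x,\cdot)=\pi$. A standard use of Jensen's inequality (compare [14]) gives $d\eta_n/d\pi\ge n/(n+w)$. Hence
$$\|\mathcal L_{X_{n+1}}-\pi\|_{\rm TV}=\epsilon\|\eta_n-\pi\|_{\rm TV}\le\epsilon\Psi(n).$$

**Example 2.** Let $\pi=N(0,1)$ and $\nu=N(0,\tau^2)$ with $\tau<1$. Then $\pi(w>t)\asymp t^{-a}(\log t)^{-1/2}$, where $a=\tau^2/(1-\tau^2)$. Under A1, for every $P$, the error of IRMCMC is $O(n^{-1})$ if $\tau^2>\frac12$. Its exact order is $n^{-1}(\log n)^{1/2}$ if $\tau^2=\frac12$, and $n^{-a}(\log n)^{-1/2}$ if $\tau^2<\frac12$.

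## 3 Interacting tempering

**Algorithm 2 (IT).** Let $\alpha(x,y)=1\wedge(w(y)/w(x))$ and $a_\theta(x)=\int\alpha(x,y)\theta(dy)$. Draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$, where
$$P_\theta(x,dy)=(1-\epsilon)P(x,dy)+\epsilon(1-a_\theta(x))\delta_x(dy)+\epsilon\alpha(x,y)\theta(dy).$$

The limiting kernel $Q=P_\nu$ leaves $\pi$ invariant.

### 3.1 Convergence rate of IT

We consider two alternative conditions.

**A2.** $\inf w>0$.

**A3.** There are $W:\mathcal X\to[1,\infty)$ and $\rho_0<1$ such that $\nu(W)<\infty$, $PW\le\rho_0W+C$, and $w$ is bounded on each set $\{W\le t\}$.

**Remark 2.** A2 places no restriction on $P$ or on the upper tail of $w$. If $w$ is bounded, then A3 holds for every $P$ with $W\equiv1$.

**Theorem 3.** *Consider Algorithm 2 under A1.*

*(a) If A2 holds, then $\|\mathcal L_{X_n}-\pi\|_{\rm TV}\le C\Psi(n)$ for $\nu$-almost all $x_0$ and $y_0$.*

*(b) If A3 holds, then $\|\mathcal L_{X_n}-\pi\|_{\rm TV}\le C/n$ for all $x_0$ and $\nu$-almost all $y_0$.*

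**Remark 3.** Theorem 3 of [4] allows a non-Markov $Y$. Besides bounded weights, it requires continuity conditions, a condition on the lower tail of $w$, and the bound
$$\sup_n\mathbb P(\sqrt n|\Delta_n(f)|>x)\le C\exp\{-x^2/(C\operatorname{Var}_\nu f)\},\qquad|f|\le1 .$$
We use none of these. The last bound cannot hold when $\nu$ is atomless. Applying it with $n=1$ and $x=\frac12$ to the cells of a partition into $k$ sets of equal mass would give $1\le Cke^{-k/(4C)}$ for all $k>2$.

The proof uses the splitting of the independence sampler due to Mykland, Tierney and Yu [17]. Set
$$s=1\wedge w^{-1},\qquad b=1\wedge w,\qquad m=b\nu=s\pi,\qquad\kappa=m(1).$$
Since $\alpha(x,y)\ge s(x)b(y)$, the kernel $\widetilde P_\theta=P_\theta-\epsilon s\otimes(b\theta)$ is positive. For $\widetilde Q=\widetilde P_\nu$, we have
$$\widetilde Q1=1-\epsilon\kappa s,\qquad\pi\widetilde Q=(1-\epsilon\kappa s)\pi.$$
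Both parts of the theorem follow from the next estimate, proved in Section 3.2.

**Lemma 3.** *Assume A1. Suppose that for each $n$ there are $L\in[1,n]$ and finite functions $V\ge1$ and $V_2\ge0$ such that, with $\sigma=s\vee L^{-1}$ and $\varrho=1+2/n$,*
$$\widetilde QV\le(\varrho-c\sigma)V-1,\qquad\widetilde QV_2\le(\varrho-c\sigma)V_2-V,\qquad\nu(V)+\pi(\sigma V)\le C,\tag7$$
*where $c\in(0,1)$ and $C$ do not depend on $n$. Put $\iota=V+(w\wedge L)$. Then $\|\mathcal L_{X_n}-\pi\|_{\rm TV}\le CD_n/n$, where*
$$D_n=\nu(\iota^2)+\Lambda\iota(y_0)+\pi(V)+\mathbb E\theta_n(V_2)+\max_{n/2\le j\le n}\mathbb EV(X_j).$$

*Proof of Theorem 3(a).* Under A2, $\nu\le Cm$. Consider any positive kernel $M$ with $M1=1-cs$ and $\pi M=(1-cs)\pi$ for some $c\in(0,1)$. Let $\lambda=n/(n+1)$ and
$$U_n=\sum_{k\ge0}\lambda^kM^k1\le n+1.$$
We claim that, for almost every $y_0$,
$$\sum_{k\ge0}\nu M^k\le C\pi,\qquad\nu(U_n)\le C,\qquad\pi(U_n)+\nu(U_n^2)+\Lambda U_n(y_0)\le Cn\Psi(n).\tag8$$

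The first two bounds follow by telescoping $cm=\pi-\pi M$. For the third, the inequality $2U_n(x)U_n(y)\le U_n(x)^2+U_n(y)^2$ gives $\pi(U_nMU_n)\le\pi((1-cs)U_n^2)$. Multiply $U_n=1+\lambda MU_n$ by $U_n$ and integrate. With $p=1-\lambda+\lambda cs$, we obtain
$$\pi(pU_n^2)\le\pi(U_n)\le\pi(pU_n^2)^{1/2}\pi(1/p)^{1/2}.$$
Hence
$$\pi(pU_n^2)\le\pi(U_n)\le\pi(1/p)\le C\pi(1+w_n)\le Cn\Psi(n).$$
Since $p\pi\ge cm/2$, this bounds $\nu(U_n^2)$, and Lemma 2(b) completes (8).

Apply (8) with $c=\epsilon\kappa/2$ and $M=\widetilde Q+csI$. Take
$$L=n,\qquad V=U_n,\qquad V_2=\sum_{k\ge0}\lambda^kM^kV\le(n+1)V .$$
The identities $MV=(V-1)/\lambda$ and $MV_2=(V_2-V)/\lambda$ give the drift inequalities in (7). Also $\pi(\sigma V)\le m(V)+\pi(V)/n\le C$. By (4) and (8),
$$\mathbb E\theta_n(V_2)\le C\pi(V)+2\Lambda V(y_0).$$
Together with (1) and Lemma 2(b) for $w_n$, this shows that the first four terms of $D_n$ are $O(n\Psi(n))$.

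For the last term, keep this $V$ but now take $M=(1-\epsilon)P+\epsilon(1-b_0s)I$, where $b_0=\inf b>0$. This kernel also satisfies (8); from here on $U_n$ refers to it. Since $a_\theta\ge b_0s$, we have $P_\theta\le M+1\otimes\theta$. Thus (4) gives, for $n/2\le j\le n$,
$$\mathbb EV(X_j)\le M^jV(x_0)+M^{j-1}V(y_0)+\sum_{k\ge0}\nu M^kV+\sum_{i=1}^{j-1}\frac{\Lambda M^{j-1-i}V(y_0)}i .$$
The first two terms are bounded for almost all $x_0,y_0$, because $V\le n+1$ and $M^k1$ is nonincreasing in $k$ and almost everywhere summable. The third is at most $C\pi(V)$. In the last sum, the indices $i\ge n/4$ contribute at most $C\Lambda U_n(y_0)$. The others contribute at most $Cn(\log n)\Lambda z_n(y_0)$, where $z_n=M^{\lfloor n/4\rfloor}1$.

It remains to bound $\Lambda z_n(y_0)$. By monotonicity and (8),
$$n^2\nu(z_n)\le C\sum_k(k+1)\lambda^k\nu M^k1=C\sum_k\lambda^k\nu M^kU_n\le Cn\Psi(n).$$
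So (3) gives
$$\nu(\Lambda z_n)\le\sum_l\min\{4\nu(z_n),C\rho^{|l|}\}\le C(\log n)\Psi(n)/n.$$
The sum of $(\log n)\Lambda z_n/\Psi(n)$ over $n=2,4,8,\dots$ is therefore integrable. Since $z_n$ is nonincreasing and $\Psi(2n)\ge\Psi(n)/2$, we get $(\log n)\Lambda z_n(y_0)=O(\Psi(n))$ for almost every $y_0$. Hence $D_n=O(n\Psi(n))$. ∎

*Proof of Theorem 3(b).* Replacing $W$ by $\sqrt W$, we may assume $\nu(W^2)<\infty$. Iterating the drift condition gives $\pi(W\wedge t)\le\pi((\rho_0^kW+C)\wedge t)$ for all $k$ and $t$, so $\pi(W)<\infty$. With $\rho_1=(1-\epsilon)\rho_0+\epsilon<1$, we have
$$P_\theta W\le\rho_1W+C+\theta(W).$$
If $\Lambda W(y_0)<\infty$, which holds almost everywhere, then (4) yields $\sup_j\mathbb EW(X_j)<\infty$.

In particular $\widetilde QW\le\rho_1W+C'$. Choose $t$ with $C'\le(1-\rho_1)t/2$, and then $A$ with $A\epsilon\kappa s\ge C'$ on $\{W\le t\}$. For some $c\in(0,\frac12)$,
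$$\widetilde Q(W+A)\le W+A-\tfrac12(1-\rho_1)W\le(1-2c)(W+A).$$
Thus (7) holds with $L=1$, $V=(W+A)/c$ and $V_2=V/c$, and $D_n$ is bounded. ∎

### 3.2 Proof of Lemma 3

We study the last $\lfloor\gamma n\rfloor$ steps, on an event where the empirical measures are close to $\nu$. On that event, a renewal equation controls how the law of the main chain responds to perturbations. We use this control to forget the initial state, and then to verify the Lipschitz condition needed in (5).

The parameters $K\in\mathbb N$, $\delta>0$ and $\gamma\in(0,\frac12]$ will be chosen in this order, independently of $n$. Put $N=\lfloor\gamma n\rfloor$ and $n_0=n-N$. Since $D_n\ge1$, it suffices to consider large $n$.

**Step 1: a cutoff.** Let $t_k=\widetilde Q^k1$ and $t^*=\sum_{K\le k<n}t_k$. Iterating (7) gives $\sum_{k<n}t_k\le e^2V$. Consequently $\sum_{k\ge0}\nu(t_k)<\infty$.

For $g\ge0$, define
$$[\xi]_g=\sup\{|\xi(\psi(w)g)|:\ \psi:(0,\infty)\to[0,1]\text{ monotone}\}.$$
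It suffices here to take indicators of half-lines, since every such $\psi$ is a mixture of them. With $\mathcal G=\{t_0,\dots,t_{K-1},t^*,w\wedge L,V\}$, set
$$Z=\max_{g\in\mathcal G}\ \max_{n_0\le j\le n}[\Delta_j]_g,\qquad\chi=1\wedge(2-Z/\delta)^+ .$$
Each $g\in\mathcal G$ satisfies $g\le e^2\iota$ and $\nu(g)\le C$. In particular, $\chi$ is $\iota$-Lipschitz with a constant independent of $n$.

Fix $g\in\mathcal G$. Using quantiles of $w$ under $g\nu$, choose a family of half-lines, of size bounded in terms of $\delta$, such that every half-line lies between two members whose difference has mass at most $\delta/4$. Apply (4) and Chebyshev's inequality to each member at level $\delta/8$. Outside an event of $\mathbb P_\nu$-probability at most $C\nu(\iota^2)/n$, both $[\Delta_{n_0}]_g$ and $[\Delta_n]_g$ are then at most $3\delta/8$.

For $n_0\le j\le n$ we have $(1-\gamma)\theta_{n_0}\le\theta_j\le(1+2\gamma)\theta_n$. Outside the same event, therefore, $[\Delta_j]_g\le3\delta/4+2\gamma\nu(g)$, which is at most $\delta$ for small $\gamma$. By (5),
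$$\mathbb E(1-\chi)\le CD_n/n.\tag9$$

**Step 2: a common dominating kernel.** In Steps 2–4 we work on $\{Z\le2\delta\}$. Write $P_j=P_{\theta_j}$ and $\widetilde P_j=\widetilde P_{\theta_j}$. Let $\widetilde P_{i,j}=\widetilde P_i\cdots\widetilde P_{j-1}$, with $\widetilde P_{j,j}=I$. The measure $\bar\theta=(n/n_0)\theta_n$ dominates $\theta_j$ for all $n_0\le j\le n$.

The function $\alpha(x,\cdot)/\sigma(x)$ has the form $\psi(w)$ if $w(x)\le1$, and the form $\psi(w)(w\wedge L)$ otherwise, with $\psi$ monotone and $[0,1]$-valued. Therefore $|a_{\theta_j}-a_\nu|\le2\delta\sigma$. It follows that $\widetilde P_j\le S$ for $n_0\le j\le n$, where
$$S(x,dy)=\widetilde Q(x,dy)+2\delta\sigma(x)\delta_x(dy)+\epsilon\{\alpha(x,y)-s(x)b(y)\}(\bar\theta-\nu)(dy).$$

Take $\delta\le c/4$, with $\delta$ and $\gamma$ small enough that $[\bar\theta-\nu]_V\le4\delta+2\gamma\nu(V)\le\frac14$. Then (7) gives
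$$SV\le\varrho V-\tfrac12(1+c\sigma V),\qquad SV_2\le\varrho V_2-V+\bar\theta(V_2).$$
Apply $\varrho^{-k-1}S^k$ and sum over $k<n$. With $R=\sum_{k<n}S^k$ and $h=1+\sigma V$, we obtain
$$Rh\le C_0V,\qquad\bar\theta Rh\le C_0,\qquad\bar\theta RV\le C_0\bar\theta(V_2),\tag{10}$$
where $C_0$ does not depend on $K$, $\delta$ or $\gamma$.

**Step 3: stability.** Let $\zeta_j$ be finite signed measures with $\zeta_j(1)=0$. Define $\xi_{n_0}=0$ and $\xi_{j+1}=\xi_jP_j+\zeta_j$. We claim that, for $n_0\le j\le n$,
$$|\xi_j|\le\sum_{i=n_0}^{j-1}|\zeta_i|\widetilde P_{i+1,j}+CA\,\bar\theta R,\qquad\text{where }A=\max_{j\le n}\sum_{i=n_0}^{j-1}|\zeta_i|\widetilde P_{i+1,j}1 .\tag{11}$$
In particular, $\|\xi_n\|_{\rm TV}\le CA$.

We first invert the limiting renewal equation, following Erdős, Feller and Pollard [9]. The sequence $q_k=m(t_k)$ is summable and nonincreasing, with $q_1<q_0$. Its generating function satisfies
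$$(1-z)q(z)=\sum_{k\ge1}(q_{k-1}-q_k)(1-z^k).$$
The right side has positive real part for $|z|\le1$, $z\ne1$, and $q(1)>0$. So $q$ has no zero in the closed unit disc. By Wiener's lemma, $1/q(z)=\sum_{k\ge0}u_kz^k$ with $\|u\|_1<\infty$.

Next we compare $F_{ij}=\theta_i(b\widetilde P_{i+1,j}1)$ with $q_{j-1-i}$. Telescoping gives
$$F_{ij}-q_{j-1-i}=\Delta_i(bt_{j-1-i})+\sum_{l=i+1}^{j-1}\theta_i\big(b\widetilde P_{i+1,l}(\widetilde P_l-\widetilde Q)t_{j-1-l}\big).$$
We have $|(\widetilde P_l-\widetilde Q)t_k|\le2[\Delta_l]_{t_k}+2\delta\sigma t_k$. Moreover,
$$E_j:=\sum_{i=n_0}^{j-1}[\Delta_i]_{t_{j-1-i}}\le2\delta K+(\bar\theta+\nu)(t^*)\le2\delta(K+2)+3\sum_{k\ge K}\nu(t_k).$$
By (10), choosing $K$ large and then $\delta$ small therefore ensures that
$$\sum_{i=n_0}^{j-1}|F_{ij}-q_{j-1-i}|\le E_j+\bar\theta R(2E_j+2e^2\delta\sigma V)\le\frac1{2\|u\|_1}.\tag{12}$$

Now put $r_i=\epsilon\xi_i(s)$. The recursion for $\xi_j$ gives
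$$\xi_j=\sum_{i=n_0}^{j-1}(\zeta_i+r_i\,b\theta_i)\widetilde P_{i+1,j}.$$
Since $\xi_j(1)=0$, we have $|\sum_ir_iF_{ij}|\le A$. By (12),
$$\Big|\sum_{i=n_0}^{j-1}r_iq_{j-1-i}\Big|\le A+\frac{\max_i|r_i|}{2\|u\|_1}.$$
Convolution with $u$ yields $\max_i|r_i|\le2\|u\|_1A$, which proves (11). The same argument applies with every $\theta_j$ replaced by $\nu$, taking $\bar\theta=\nu$ and $S=\widetilde Q$.

**Step 4: forgetting the initial state.** Let $\mu_j$ be the law of $X_j$ given $Y$. Define $\mu^\circ_{n_0}=\pi$ and $\mu^\circ_{j+1}=\mu^\circ_jP_j$. Apply (11) to
$$\xi_j=\frac{j-n_0}N(\mu_j-\mu_j^\circ),\qquad\zeta_j=\frac{\mu_{j+1}-\mu^\circ_{j+1}}N .$$
The splitting gives $\mu_i\le\mu_{n_0}\widetilde P_{n_0,i}+\bar\theta R$. Hence, by (10),
$$\sum_{i=n_0+1}^j\mu_i\widetilde P_{i,j}1\le\mu_{n_0}R1+\bar\theta RR1\le C\{\mu_{n_0}(V)+\theta_n(V_2)\}.$$
The same bound holds for $\mu^\circ$, with $\pi$ in place of $\mu_{n_0}$. We conclude that
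$$\mathbb E\big[\chi\|\mu_n-\mu_n^\circ\|_{\rm TV}\big]\le CD_n/n.\tag{13}$$

**Step 5: the bias.** Fix $0\le f\le1$. For $n_0\le j<n$, put $g_j=Q^{n-1-j}f$ and $H_j(x,y)=\alpha(x,y)(g_j(y)-g_j(x))$. Telescoping against $Q$, as in [4], gives
$$\mu_n^\circ(f)-\pi(f)=\epsilon\sum_{j=n_0}^{n-1}\int\mu_j^\circ(H_j(\cdot,y))\,\Delta_j(dy).\tag{14}$$

Apply the version of (11) for $Q$ with $\zeta_j=\pm(\delta_x-\delta_y)$, choosing the signs so that $\zeta_j(g_j)\ge0$. It gives $\sum_j|g_j(x)-g_j(y)|\le C(V(x)+V(y))$. Since $\alpha(x,y)\le1\wedge(\sigma(x)\iota(y))$, we obtain
$$\sum_j|H_j(x,y)|\le C\alpha(x,y)(V(x)+V(y))\le Ch(x)\iota(y).\tag{15}$$

On $\{Z\le2\delta\}$, the kernel $P_j^0=(1-\epsilon)P+\epsilon(1-a_{\theta_j})I$ satisfies
$$P_j^0\le S,\qquad\pi P_j^0\le\pi,\qquad P_j\le P_j^0+1\otimes\bar\theta.$$
By induction, every $\mu_j^\circ$ is dominated by $\bar\mu=\pi+\bar\theta R$. By (7) and (10), $\bar\mu(h)\le C$.

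Consider two paths in $\{Z\le2\delta\}$, with primes marking the second. All the measures $|\theta_j-\theta_j'|$, $n_0\le j\le n$, are dominated by
$$\vartheta=\frac2n\sum_{l:\,y_l\ne y_l'}(\delta_{y_l}+\delta_{y_l'}).$$
The differences $\xi_j=\mu_j^\circ-\mu_j^{\circ\prime}$ obey the recursion of Step 3 with $\zeta_j=\mu_j^{\circ\prime}(P_j-P_j')$. Each $|\zeta_j|$ is dominated by the measure
$$\bar\zeta(g)=\iint\alpha(x,y)(g(x)+g(y))\,\bar\mu'(dx)\,\vartheta(dy),$$
and $\bar\zeta(V)\le\bar\mu'(h)\vartheta(\iota)\le Cd_\iota$. By (10) and (11), there is thus a single measure $\bar\xi$ with
$$|\mu_j^\circ-\mu_j^{\circ\prime}|\le\bar\xi\quad(n_0\le j\le n),\qquad\bar\xi(h)\le Cd_\iota(\mathbf y,\mathbf y').\tag{16}$$

For $1\le i<n$, define
$$G_i(\mathbf y,y)=\chi\sum_{j=i\vee n_0}^{n-1}\frac\epsilon j\,\mu_j^\circ(H_j(\cdot,y)).$$
By (15), (16) and $\bar\mu(h)\le C$, the sum is bounded by $C\iota(y)/n$ on $\{Z\le2\delta\}$, and is $\iota$-Lipschitz there with constant $C\iota(y)/n$. The cutoff $\chi$ is $\iota$-Lipschitz and vanishes outside this set. Hence $G_i(\cdot,y)$ is $\iota$-Lipschitz on all of $\mathcal X^n$, with constant $C\iota(y)/n$. For the same reasons, $F=\chi(\mu_n^\circ(f)-\pi(f))$ is $\iota$-Lipschitz with constant $C$.

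By (14),
$$F=\sum_{i=1}^{n-1}\Big\{G_i(Y,Y_i)-\int G_i(Y,y)\,\nu(dy)\Big\}.$$
Condition the $i$th term on $Y_i$, and use (5) and (3):
$$|\mathbb E_\nu F|\le\sum_{i=1}^{n-1}\int\big|\mathbb E_\nu[G_i(Y,y)\mid Y_i=y]-\mathbb E_\nu G_i(Y,y)\big|\,\nu(dy)\le\frac{C\nu(\iota\Lambda\iota)}n\le\frac{C\nu(\iota^2)}n .$$
One more use of (5) gives $|\mathbb EF|\le CD_n/n$. Finally,
$$|\mathbb Ef(X_n)-\pi(f)|\le\mathbb E(1-\chi)+\mathbb E\big[\chi\|\mu_n-\mu_n^\circ\|_{\rm TV}\big]+|\mathbb EF|,$$
so (9) and (13) complete the proof. ∎

### 3.3 Examples on the lower bound

**Example 3.** The rate in Theorem 3(a) is attained. Let $P=I$ and $\nu(w^2)=\infty$. The main chain visits only $x_0$ and past values of $Y$. For almost every $y_0$ and large $n$, (4) and Lemma 2(b) give
$$\mathbb P(w(X_n)>2n)\le n\nu(w>2n)+\frac{\Lambda w_n(y_0)}n\le\tfrac12\pi(w>2n)+o(\Psi(n)).$$
If $\pi(w>t)$ varies regularly with index in $(-1,0)$, then $\pi(w>2n)\asymp\Psi(n)$. Under A1 and A2, the error then has exact order $\Psi(n)$.

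This applies to Example 2 with $\tau^2<\frac12$. If we instead take $P(x,\cdot)=N(x/2,3/4)$ in that example, A3 holds with $W=1+x^2$. The rate of IT improves to $O(n^{-1})$, while that of IRMCMC remains $n^{-a}(\log n)^{-1/2}$.

**Example 4.** Condition A2 cannot simply be deleted from Theorem 3(a). For each $\ell=8,16,32,\dots$, take a block of six states with the following masses. A further state $o$ carries the remaining mass of each measure.

| | $u_1$ | $v_1$ | $u_2$ | $v_2$ | $u_3$ | $z$ |
|---|---|---|---|---|---|---|
| $\nu$ | $\ell^{-5}$ | $\ell^{-1}$ | $\ell^{-5}$ | $\ell^{-1}$ | $\ell^{-5}$ | $\ell^{-13}$ |
| $\pi$ | $\ell^{-5}$ | $\ell^{-5}$ | $\ell^{-9}$ | $\ell^{-9}$ | $\ell^{-13}$ | $\ell^{-7}$ |

Here $\nu(w^2)<\infty$, so $\Psi(n)\asymp n^{-1}$.

Let $P$ fix $o$, exchange $u_i$ with $v_i$ for $i=1,2$, and send $u_3$ to $z$. From $z$, it moves to $u_3$ with probability $\ell^{-6}$ and otherwise stays. This kernel is $\pi$-reversible.

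With probability $\frac12$, the chain $Y$ redraws from $\nu$. Otherwise it moves from any $u_i$ to a uniform point of $\{u_1,u_2,u_3\}$ in the same block, and stays put at all other states. It is reversible and uniformly ergodic.

Start both chains at $o$, which has positive mass, and fix a block. The event $(Y_1,Y_2,Y_3)=(u_1,u_2,u_3)$ has probability at least $\ell^{-5}/72$. Given any path of $Y$ in this event, the probability of
$$(X_3,\dots,X_9)=(o,u_1,v_1,u_2,v_2,u_3,z)$$
is bounded below uniformly in $\ell$, because $w(u_1)=1$, $w(v_1)=w(u_2)$ and $w(v_2)=w(u_3)$.

Given $Y$, the main chain leaves $z$ at step $j$ with probability at most $\ell^{-6}(1+\theta_j(w))$. Conditionally on the event above, $\theta_j(w)$ has mean at most 2. At time $n=\ell^6/8$, a union bound therefore gives $\mathbb P(X_n=z)\ge c\ell^{-5}$, whereas $\pi(z)=\ell^{-7}$. Along this subsequence the error of IT is at least of order $n^{-5/6}$, although that of IRMCMC is $O(n^{-1})$.
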